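\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WPDA}{\textup{\textsf{WPDA}}}
\newcommand{\Pref}{\textup{\texttt{Pref}}}
\newcommand{\Del}{\textup{\texttt{Delete}}}
\newcommand{\best}{\mathrm{top}}
\newcommand{\ex}{\mathrm{ex}}

\title{Randomized Capacity Modification against Manipulation\\ in the Stable Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under every stable matching mechanism, a firm can sometimes profit by misreporting its capacity or its preferences. We study how far a planner can reduce this profit by adding seats at random, when firms have valuations in $[0,1]$ and are indifferent to hires beyond their true capacity. We prove three results. First, suppose that any two firms are listed together by at most $h$ workers and that up to $\ell$ seats may be added to each firm. Over all mechanisms that are stable for the modified capacities, the smallest worst-case gain of a firm is exactly $1/(\lfloor \ell/h\rfloor+1)$. A mechanism that is strategyproof for workers attains this value, while every deterministic mechanism allows a gain of $1$. Second, with bounded capacities, a vanishing expected number of extra seats per firm removes almost all the gain of a firm whose shortest cycle in the application graph is long. Third, suppose that workers independently draw lists of length $L$ from $n$ firms of comparable popularity and equal capacity. If $L=o(n)$, then adding a vanishing fraction of seats makes every firm's expected gain vanish, for arbitrary fixed preferences of the firms and capacities of any size.
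\end{abstract}

\section{Introduction}

In the many-to-one stable matching problem, workers and firms rank each other, each firm has a number of seats, and one seeks an assignment that no worker and firm would jointly abandon~\citep{GS62}. Clearinghouses for medical residencies and school admissions compute such an assignment by worker-proposing deferred acceptance. This algorithm gives workers no reason to lie~\citep{DF81,R82}. For firms, no stable mechanism does the same. Each one can be manipulated through preferences~\citep{R85}, and each one can be manipulated through capacities~\citep{S97}.

These impossibility theorems take the reported capacities as fixed. In practice a planner can often fund a few more positions, and such flexibility can overcome other negative results. For example, changing each capacity by at most two restores the existence of stable matchings with couples~\citep{NV18}.

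\citet{GNSV24} study capacity modification in two roles. For a planner it is a way of reaching a desired stable outcome. For a firm it is a way of manipulating, which they compare with misreporting preferences. They also show that a firm whose capacity exceeds a threshold, called its \emph{peak}, cannot gain by reordering its list, although it can still gain by deleting seats. This suggests setting the two roles against each other. Can the planner's extra seats neutralize all the manipulations available to a firm? If so, how many seats are needed?

\subsection*{Our Contributions}

We consider mechanisms that add seats and then return a matching that is exactly stable for the new capacities. A firm may report any list and any capacity. Its \emph{gain} is the resulting increase in the expectation of a valuation in $[0,1]$ that counts its best hires up to its true capacity. Table~\ref{tab:summary} summarizes the results. The upper bounds hold for every stable matching algorithm, and even if the firm sees the added seats before it reports.

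\paragraph{The optimal trade-off.} The \emph{overlap} of a market is the largest number of workers who list the same two firms. With overlap at most $h$ and at most $\ell$ extra seats per firm, the best possible worst-case gain is exactly
\[
\frac{1}{\lfloor \ell/h\rfloor+1}
\]
(Theorem~\ref{thm:exact}). An optimal mechanism draws one random multiple of $h$ and adds that many seats to every firm. No distribution over preferences is assumed. The lower bound holds even if firms can only delete seats, or can only reorder their lists. Its case $\ell=0$ gives the impossibilities of Roth and S\"onmez. Without randomization the worst-case gain is $1$ for every $\ell$. For markets with large overlap, we bound the gain in terms of where a firm's hires would go if it released them (Theorem~\ref{thm:stair}).

\paragraph{Markets without short cycles.} When firms are small, several extra seats per firm may be too many. Suppose that every cycle through a firm $f$ in the application graph contains at least $r$ other firms. Adding $\ell/2$ seats per firm in expectation then limits the gain of $f$ to $(c_f+\ell)/(\ell r)$, where $c_f$ is its capacity (Theorem~\ref{thm:cycles}). For bounded capacities, a budget much larger than $1/r$ per firm therefore makes the gain small when $r$ is large. A budget much smaller than $1/r$ cannot make the gains of both sides small under any mechanism (Proposition~\ref{prop:cycle}).

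\paragraph{Random markets with long lists.} Suppose that workers independently draw lists of length $L$ from $n$ firms of comparable popularity and capacity at most $c$. The firms' preferences are fixed but arbitrary. With $B$ extra seats in the \emph{whole market} in expectation, every firm's expected gain is $O(\sqrt{L/n+Lc/B})$ (Corollary~\ref{cor:random}). With equal capacities, a vanishing fraction of extra seats thus extends the approximate truthfulness that \citet{KP09} proved for short lists to all $L=o(n)$ and to unbounded capacities. The condition $L=o(n)$ cannot be dropped (Remark~\ref{rem:linear}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Market & Extra seats per firm & Upper bound on gain & Lower bound\\
\midrule
Overlap at most $h$ & at most $\ell$ & $1/(\lfloor \ell/h\rfloor+1)$ & $1/(\lfloor \ell/h\rfloor+1)$\\
 & & [Theorem~\ref{thm:exact}] & [Theorem~\ref{thm:exact}]\\[3pt]
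At least $r$ rivals on & $\ell/2$ in expectation & $(c_f+\ell)/(\ell r)$ & $1-\ell r/2$\\
each cycle through $f$ & & [Theorem~\ref{thm:cycles}] & [Proposition~\ref{prop:cycle}]$^\dagger$\\[3pt]
Independent & $\ell/2$ in expectation & $7\sqrt{\delta(c_f+\ell)/\ell}$ & see Remark~\ref{rem:linear}$^\dagger$\\
$\delta$-diffuse lists & & [Theorem~\ref{thm:random}] & \\
\bottomrule
\end{tabular}
\caption{The gain of a firm $f$ with capacity $c_f$. Lower bounds are for the worst instance of each kind. Those marked $\dagger$ are for mechanisms that are strategyproof for workers.}
\label{tab:summary}
\end{table}

\subsection*{Related Work}

\paragraph{Large markets.} \citet{RP99} found that few residency programs could profit from misreporting. \citet{IM05} and \citet{KP09} explained this for short random lists and bounded capacities. In their analysis, a chain of rejections usually ends at a vacant seat before it returns to the firm that started it. The guarantee of Kojima and Pathak for every firm uses a \emph{thickness} condition that supplies many such vacancies. Section~\ref{sec:few} borrows their rejection chains. The new point is that randomly added seats play the role of vacancies even when all of them end up filled. Our result does not subsume theirs, since they add no seats and allow very unequal popularity. Further incentive results for one-to-one markets assume random preferences on both sides~\citep{AKL17,L17}. \citet{A14} shows that firms with market power still wish to reduce capacity when there is a continuum of workers.

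\paragraph{Randomization.} Uncertain supply is known to make bidders approximate price takers in large auctions~\citep{Sw01,FILRS16}, and our lotteries follow that idea. In stable matching, the closest work is by \citet{KMRW15}. They use differential privacy to compute an approximately stable and approximately firm-optimal matching under worst-case preferences and large capacities. Their incentive guarantee is for the workers. Ours is for the firms, each of which can move many workers at once.

\paragraph{Capacity manipulation and modification.} Capacity manipulation disappears on certain restricted preference domains~\citep{KU06,K12}. \citet{ASW15} study the computation of profitable reorderings by firms. Capacities have been modified to ensure existence~\citep{NV18} and to obtain perfect or efficient stable matchings~\citep{CC23}. \citet{G26} studies the incentive to block a near-feasible matching, taking the reports to be truthful. We are not aware of an earlier determination of how the number of added seats trades off against firms' gains from misreporting.

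\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$.

\paragraph{Problem instance.} An instance $\I=\langle F,W,C,\succ\rangle$ consists of a set $F$ of $n$ firms, a finite set $W$ of workers, capacities $C=(c_g)_{g\in F}$, and a preference profile. Each agent strictly ranks the other side together with the option $\emptyset$ of being unmatched. The agents ranked above $\emptyset$ are \emph{acceptable} and form its \emph{list}. The \emph{application graph} joins each worker to the firms on her list. The \emph{overlap} is the largest number of common neighbors of two distinct firms in this graph. Throughout, $f$ is the manipulating firm, and the other firms are its \emph{rivals}.

\paragraph{Stability.} An \emph{assignment} $\sigma$ gives each worker $w$ at most one firm $\sigma(w)$, using only mutually acceptable pairs. We write $\sigma(g)$ for the set of workers at $g$. An assignment is \emph{envy-free} if, whenever $g\succ_w\sigma(w)$, the firm $g$ prefers every member of $\sigma(g)$ to $w$. It is a \emph{stable matching} for capacities $K=(k_g)$ if it is envy-free, $|\sigma(g)|\le k_g$ for all $g$, and $|\sigma(g)|=k_g$ whenever some worker $w$ acceptable to $g$ has $g\succ_w\sigma(w)$.

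\paragraph{Worker-proposing algorithm.} In worker-proposing deferred acceptance (\WPDA), workers propose down their lists. Each firm holds its favorite acceptable proposers up to its capacity and rejects the others. We denote the outcome under capacities $K$ by $\mu_K$.

\begin{proposition}[see \citealp{RS90}]\label{prop:classical}
For any $K$, the matching $\mu_K$ is stable, and every worker weakly prefers it to every other stable matching. All stable matchings match the same set of workers. No worker can improve her outcome under \WPDA{} by misreporting.
\end{proposition}

\paragraph{Valuations.} Let $\best(S)$ consist of the $c_f$ favorite acceptable workers of $f$ in $S$, or all acceptable ones if there are fewer. This refers to the true list and true capacity of $f$. A \emph{valuation} is a function $u:2^W\to[0,1]$ that is monotone under inclusion and satisfies $u(S)=u(\best(S))$. Every $[0,1]$-valued representation of a responsive preference gives a valuation when applied to $\best(S)$. This includes lexicographic and strongly monotone preferences. Hires beyond the true capacity are thus neither useful nor harmful, an assumption that we relax in Section~\ref{sec:hard}. A valuation has \emph{sensitivity} $\lambda$ if adding one worker to a set never raises it by more than $\lambda$. Every valuation has sensitivity $1$.

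\paragraph{Mechanisms.} A \emph{mechanism} maps each reported instance to a possibly random pair, consisting of capacities $K$ that are at least the reported ones and a matching that is stable for $K$ and the reported preferences. It is \emph{$\ell$-flexible} if it never adds more than $\ell$ seats to a firm. The \emph{gain} of $f$ at an instance is the largest increase in its expected valuation that it can achieve by changing its own list and capacity. Following \citet{GNSV24}, we write \Del{} for lowering the capacity alone and \Pref{} for permuting the list alone. The gain of a worker is defined in the same way, for a utility in $[0,1]$ that weakly respects her ranking. A mechanism is \emph{strategyproof for workers} if their gains are always zero.

\paragraph{Seat lotteries.} A \emph{seat lottery} draws the numbers of extra seats independently of the reports and then runs any stable matching algorithm. If it runs \WPDA, it is strategyproof for workers by Proposition~\ref{prop:classical}. To analyze the firms, fix $\I$, $f$ and $u$, and make the following definitions for each capacity vector $K$.
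\begin{itemize}
\item The \emph{pool} $P(K)=\{w: f\succeq_w\mu_K(w)\}$ is the set of workers who propose to a truthful $f$ under \WPDA. Let $\varphi(K)=u(P(K))$.
\item A set $S$ is \emph{attainable at $K$} if $S=\nu(f)$ for a stable matching $\nu$ of an instance in which $f$ has any list and any capacity, each rival $g$ has capacity $k_g$, and all other lists are as in $\I$. Let $\psi(K)$ be the largest value of $u$ on an attainable set.
\end{itemize}

\begin{observation}\label{obs:gain}
Under a seat lottery that produces capacities $K$ on input $\I$, the gain of $f$ is at most $\E[\psi(K)-\varphi(K)]$. This holds even if $f$ chooses its report after seeing the draw.
\end{observation}

\begin{proof}
No report earns more than $\psi(K)$. Suppose that $f$ is truthful and the outcome is $\nu$, and let $Q=\{w:f\succeq_w\nu(w)\}$. Then $Q\supseteq P(K)$ by Proposition~\ref{prop:classical}. By stability, $\nu(f)$ consists of the favorite acceptable workers of $f$ in $Q$, up to $k_f\ge c_f$ of them. Hence $u(\nu(f))=u(Q)\ge\varphi(K)$.
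\end{proof}

\section{Warmup: What Can a Firm Attain When Its Rivals Have Extra Seats?}\label{sec:warmup}

A firm manipulates by turning workers away. They displace other workers from its rivals, and some of those then apply to the firm. Extra seats at the rivals do not prevent this, because the extra seats may be filled too. Our approach is to compare two capacity vectors. We show that manipulating against the larger one yields no more than telling the truth against the smaller one, provided the difference is large enough.

The main tool is the following lemma. Its proof adapts the counting argument behind the classical decomposition lemma~\citep{GS85}.

\begin{lemma}\label{lem:count}
Let $\sigma$ be an envy-free assignment with $\sigma(f)=\emptyset$, and let $S$ be attainable at $K$. Then
\[
|\{w\in S:\sigma(w)\succ_w f\}|\le\sum_{g\ne f}(|\sigma(g)|-k_g)^+ .
\]
\end{lemma}

\begin{proof}
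Let $\nu$ be a stable matching that attains $S$. Let $V=\{w:\sigma(w)\succ_w\nu(w)\}$. Every worker in $V$ is assigned to a rival by $\sigma$. Let $H$ be the set of these rivals.

Fix $g\in H$ and $w\in V\cap\sigma(g)$. Since $w$ prefers $g$ to $\nu(w)$, stability gives $|\nu(g)|=k_g$, and $g$ prefers every member of $\nu(g)$ to $w$. Since $\sigma$ is envy-free, each $w'\in\nu(g)\setminus\sigma(g)$ must prefer $\sigma(w')$ to $g$, so $w'\in V$. Therefore
\[
|V\cap\nu(g)|\ge|\nu(g)\setminus\sigma(g)|=|\sigma(g)\setminus\nu(g)|+k_g-|\sigma(g)|\ge|V\cap\sigma(g)|-(|\sigma(g)|-k_g)^+ .
\]
The sets $V\cap\sigma(g)$ for $g\in H$ partition $V$. Summing over $H$ shows that $\nu$ places all but at most $\sum_{g\ne f}(|\sigma(g)|-k_g)^+$ members of $V$ at firms in $H$. The workers counted in the lemma lie in $V$ and are placed at $f\notin H$.
\end{proof}

We obtain a suitable $\sigma$ by sending each hire of $f$ to her next option. Fix $K$, and let $R_g=\{w:g\succ_w\mu_K(w)\}$ be the set of workers rejected by $g$. A rival $g$ is \emph{available} to $w$ if it finds her acceptable and strictly prefers her to every member of $R_g$. The \emph{fallback} of a hire $w\in\mu_K(f)$ is the first available rival on her list, if there is one. The \emph{diversion} $d_g(K)$ is the number of hires of $f$ whose fallback is $g$. It is the analogue of the diversion ratio in merger analysis. Each of these workers lists both $f$ and $g$, so $d_g(K)$ is at most the overlap.

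\begin{proposition}\label{prop:step}
Let $\Delta=(\Delta_g)$ be a vector of nonnegative integers. Every set attainable at $K+\Delta$ has at most $\sum_{g\ne f}(d_g(K)-\Delta_g)^+$ workers outside $P(K)$.
\end{proposition}

\begin{proof}
Obtain $\sigma$ from $\mu_K$ by moving each hire of $f$ to her fallback, or leaving her unmatched if she has none. Each rival $g$ prefers all of $\sigma(g)$ to all of $R_g$.

To see that $\sigma$ is envy-free, let $g$ be a rival with $g\succ_w\sigma(w)$. If $w\in R_g$, we are done. Otherwise $w$ is a hire of $f$ and $g$ is not available to her. Then she is unacceptable to $g$ or ranked below a member of $R_g$, so $g$ again prefers all of $\sigma(g)$ to her.

We have $|\sigma(g)|\le k_g+d_g(K)$, and each $w\notin P(K)$ satisfies $\sigma(w)=\mu_K(w)\succ_w f$. Now apply Lemma~\ref{lem:count} at $K+\Delta$.
\end{proof}

\section{The Optimal Trade-off between Seats and Incentives}\label{sec:exact}

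Our main result determines what a planner can achieve with a given number of seats per firm.

\begin{theorem}\label{thm:exact}
Let $h\ge1$ and $\ell\ge0$ be integers, and let $N=\lfloor\ell/h\rfloor+1$.
\begin{enumerate}
\item There is an $\ell$-flexible mechanism that is strategyproof for workers and under which, at every instance with overlap at most $h$, every firm has gain at most $1/N$ for every valuation.
\item For every $\ell$-flexible mechanism, there are an instance with overlap at most $h$, a firm and a valuation for which the gain is at least $1/N$. If the mechanism is deterministic, the gain is $1$. Both claims hold if the firm may use only \Del, and also if it may use only \Pref.
\end{enumerate}
\end{theorem}

The overlap depends only on the workers' lists, so the guarantee in part~1 holds whatever the other firms report.

\subsection{Upper Bound: The Staircase Lottery}

The \emph{staircase lottery} with $N$ levels and step vector $\Delta$ draws $T$ uniformly from $\{0,\dots,N-1\}$ and uses the capacities $K^T=C+T\Delta$. Steps may differ across firms, for example in proportion to their sizes as known to the planner. The next theorem applies to every instance, including those with complete lists.

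\begin{theorem}\label{thm:stair}
Let $\ex_T=\sum_{g\ne f}(d_g(K^T)-\Delta_g)^+$. Under the staircase lottery, a firm $f$ whose valuation has sensitivity $\lambda$ has gain at most
\[
\frac1N+\frac{\lambda}{N}\sum_{T=0}^{N-2}\ex_T .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:step} and the monotonicity of $u$ give $\psi(K^{T+1})\le\varphi(K^T)+\lambda\,\ex_T$. Hence
\[
\sum_{T=0}^{N-1}\bigl(\psi(K^T)-\varphi(K^T)\bigr)\le\psi(K^0)-\varphi(K^{N-1})+\lambda\sum_{T=0}^{N-2}\ex_T\le 1+\lambda\sum_{T=0}^{N-2}\ex_T .
\]
Divide by $N$ and use Observation~\ref{obs:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 1]
Use the staircase lottery with $\Delta_g=h$ for all $g$, followed by \WPDA. It adds at most $(N-1)h\le\ell$ seats to each firm. Every diversion is at most $h$, so every $\ex_T$ is zero.
\end{proof}

\subsection{Lower Bound: All Mechanisms}

A general mechanism can choose the seats after reading the reports, and might use them to punish a deviation. We construct a market in which $N$ firms together can overwhelm any such response. Each firm wants one particular worker, its \emph{star}, and all the stars are held by one rival. If no firm deviates, no star is released. If all deviate, every star is released. Stability forces the stars to be released in a fixed order, which allows us to add up the gains as the firms deviate one at a time.

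\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 2]
Note that $Nh\ge\ell+1$. Let $M=N+\ell$ and $c=Mh+\ell+2$.

\emph{Construction.} The firms are $f_1,\dots,f_N$ and $g_0,g_1,\dots,g_M$. For $i\in[N]$ and $j\in[M]$, we create the following workers:
\begin{itemize}
\item a star $s_i$ with list $g_0\succ f_i$;
\item a worker $y_j$ with list $g_j\succ g_0$;
\item a set $X_{ij}$ of $h$ workers with list $f_i\succ g_j$;
\item sets $A_i$ and $A_i'$, of sizes $\ell+1$ and $c+\ell$, whose members list only $f_i$.
\end{itemize}
The overlap is $h$. Let $X_i=\bigcup_jX_{ij}$. The firms have the capacities and lists below, with an arbitrary order inside each set:
\[
\begin{array}{lll}
f_i: & \text{capacity } c, & s_i\succ A_i\succ X_i\succ A_i',\\
g_j\ (j\ge1): & \text{capacity } 1, & X_{1j}\cup\dots\cup X_{Nj}\succ y_j,\\
g_0: & \text{capacity } N, & \{y_1,\dots,y_M\}\succ s_N\succ\dots\succ s_1 .
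\end{array}
\]
For \Del, we say that $f_i$ \emph{deviates} if it reports capacity $1$. For \Pref, it deviates if it exchanges the positions of $X_i$ and $A_i'$. Fix either meaning. Let $\I_k$ be the instance in which $f_1,\dots,f_k$ have their deviating reports and all other firms are as above.

\emph{Stable outcomes.} Consider any outcome of the mechanism on any $\I_k$. If $f_i$ does not deviate, it hires all of $X_i$, since these workers rank it first and are among its top $c$. If it deviates, it hires nobody from $X_i$. Indeed, hiring one of them would force it to hire all of $A_i$ under \Del, or all of $A_i'$ under \Pref. The total would exceed its reported capacity by more than $\ell$.

Let $p_i^k$ be the probability that $s_i$ is not matched to $g_0$ on input $\I_k$. Since $f_i$ always ranks $s_i$ first and has a seat, $p_i^k$ is also the probability that $f_i$ hires $s_i$. We need three facts.
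\begin{enumerate}
\item[(a)] $p_1^0=0$. In $\I_0$, every $X_i$ is hired by $f_i$, so every $y_j$ is matched to $g_j$. Thus $g_0$ hires all $N$ stars.
\item[(b)] $p_N^N=1$. In $\I_N$, no member of $X_i$ is at $f_i$, for any $i$. If $g_j$ hired $y_j$, it would also have to hire the $Nh\ge\ell+1$ workers above her, but it has at most $\ell+1$ seats. So no $y_j$ is at $g_j$. If $g_0$ hired a star, it would then also have to hire all $M$ workers $y_j$, but it has at most $N+\ell=M$ seats.
\item[(c)] $p_i^k\le p_{i-1}^k$ for $i\ge2$. If $g_0$ hires $s_{i-1}$, it must also hire $s_i$.
\end{enumerate}

\emph{Adding up the gains.} Regard $\I_{k-1}$ as the true instance, and give $f_k$ the valuation that equals $1$ on sets containing $s_k$ and $0$ elsewhere. By deviating, $f_k$ changes the input to $\I_k$ and raises its expected valuation by $p_k^k-p_k^{k-1}$. Facts (a)--(c) give
\[
\sum_{k=1}^N(p_k^k-p_k^{k-1})\ge p_1^1+\sum_{k=2}^N(p_k^k-p_{k-1}^{k-1})=p_N^N=1 .
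\]
Some term on the left is therefore at least $1/N$. For a deterministic mechanism, this term is an integer and so equals $1$.
\end{proof}

\subsection{Costly Seats and Hard Capacities}\label{sec:hard}

Suppose that each hire beyond the true capacity costs the firm between $0$ and $\kappa$. This cannot raise the payoff from a manipulation. It lowers the truthful payoff by at most $\kappa$ times the expected number of seats added to $f$, so each of our upper bounds grows by at most that amount. If capacities cannot be exceeded at all, the planner can delete seats instead.

\begin{corollary}\label{cor:hard}
Suppose that the overlap is at most $h$ and every capacity is at least $\ell$. Let $N=\lfloor\ell/h\rfloor+1$. Draw $T$ uniformly from $\{0,\dots,N-1\}$, lower each reported capacity by $\ell-Th$ (stopping at zero), and return a stable matching. Then a firm whose valuation has sensitivity $\lambda$ has gain at most $1/N+\lambda\ell$.
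\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:stair} works from any starting vector and gives $\E[\psi(K)-\varphi(K)]\le1/N$. In the proof of Observation~\ref{obs:gain}, the truthful firm now misses at most $\ell$ members of $\best(Q)$. It therefore earns at least $\varphi(K)-\lambda\ell$.
\end{proof}

For example, let every capacity be $c\ge h$, and let $u(S)$ be the sum over $\best(S)$ of individual values in $[0,1]$, divided by $c$. Deleting at most $\ell=\lfloor\sqrt{hc}\rfloor$ seats per firm then limits the gain to $2\sqrt{h/c}$.

\section{Adding Only a Small Fraction of Seats}\label{sec:few}

The staircase lottery makes room at once for all the workers whom $f$ releases. With fewer seats, these workers start rejection chains, and it is enough that each chain stops before it returns to $f$. The \emph{Poisson lottery} with a real parameter $\ell>0$ draws $t$ uniformly from $[0,1]$. It then gives each firm an independent Poisson number of extra seats with mean $t\ell$. Each firm receives $\ell/2$ extra seats in expectation, with no hard upper limit.

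\subsection{Some Observations about Rejection Chains}

Fix capacities $K$ and a vector $D$ of further seats. The following \emph{closing process} is used only in the analysis. First run \WPDA{} at $K$, and let $q=|\mu_K(f)|$. Then let $f$ release its $q$ hires and reject all later proposals. The released workers start $q$ chains of \emph{moves}, one chain after another.

In a move, one worker resumes proposing down her list until a rival takes her or the list is exhausted. A rival $g$ takes her if she is acceptable and $g$ prefers her to everyone it has rejected so far, including during \WPDA. Otherwise it rejects her. If $g$ takes her, we say that the move \emph{ends at} $g$. If $g$ now holds more than $k_g+D_g$ workers, it rejects the worst one, who makes the next move. We call this an \emph{eviction}. A move without an eviction ends its chain.

No worker proposes to a firm twice, so the process terminates. It \emph{returns} if some worker outside $P(K)$ proposes to $f$. Workers rejected earlier are never invited back to fill the seats $D$. These seats therefore start out vacant in the process, even if they are filled in every stable matching for $K+D$.

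\begin{lemma}\label{lem:close}
If the closing process does not return, then $\psi(K+D)\le\varphi(K)$.
\end{lemma}

\begin{proof}
At all times, each rival prefers every worker it holds to every worker it has rejected. At the end, each worker has been rejected by all firms that she prefers to her assignment. So the final assignment $\sigma$ is envy-free. It has $\sigma(f)=\emptyset$ and $|\sigma(g)|\le k_g+D_g$ for every rival $g$. Workers outside $P(K)$ never proposed to $f$, so they prefer their assignment to $f$. By Lemma~\ref{lem:count}, every set attainable at $K+D$ is contained in $P(K)$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Fix the instance and $K$, and let the $D_g$ be independent Poisson variables with mean $x>0$. Let $H$ be the set of rivals that evict at least once. Then $x|H|$ is stochastically dominated by the sum $\Gamma_q$ of $q$ independent exponential variables with mean $1$. In particular, $\E|H|\le q/x$.
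\end{lemma}

\begin{proof}
Represent $D_g$ as the number of points of a rate-one Poisson process on a separate interval of length $x$. We reveal these points only when they are needed. Suppose that a move leaves $g$ with more workers than $k_g$ plus the number of its points found so far. We then scan its interval from where we last stopped, until we reach a new point or the end. If we find a point, there is no eviction and the chain ends. Otherwise $g$ evicts.

The interval of each firm in $H$ is scanned completely, so the total scanned length is at least $x|H|$. Each scan explores a fresh piece of an interval, chosen using only what has already been seen. By memorylessness, the scanned pieces laid end to end form an initial part of a single rate-one Poisson process. Each point found ends one of the $q$ chains. Scanning therefore stops no later than the $q$th point, whose position is distributed as $\Gamma_q$.
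\end{proof}

From now on, let $(Z_g(t))_{t\ge0}$ be independent Poisson processes of rate $\ell$, and let $K(t)=C+Z(t)$. By Observation~\ref{obs:gain}, the gain of $f$ under the Poisson lottery is at most
\begin{equation}\label{eq:G}
G=\E\int_0^1\bigl(\psi(K(t))-\varphi(K(t))\bigr)\,dt .
\end{equation}

\subsection{Markets without Short Cycles}

\begin{theorem}\label{thm:cycles}
Suppose that every cycle through $f$ in the application graph contains at least $r\ge1$ rivals. Under the Poisson lottery with parameter $\ell$, the gain of $f$ is at most $(c_f+\ell)/(\ell r)$ for every valuation.
\end{theorem}

\begin{proof}
We first show that a return implies $|H|\ge r$. The first eviction at a rival is caused either by a hire of $f$ or by a worker evicted from a rival that joined $H$ earlier. By induction, each firm in $H$ is connected to a hire of $f$ in the subgraph induced by $W\cup H$. A worker outside the pool who proposes to $f$ has been evicted from a firm in $H$. So a path in this subgraph joins her to a hire of $f$, who is a different worker. Adding $f$ closes a cycle whose rivals all lie in $H$.

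For $y\in[0,1]$, let $m_y$ be the total length of $\{t\in[0,1]:\varphi(K(t))\le y<\psi(K(t))\}$. Then $G\le\int_0^1\E[m_y]\,dy$. Fix $y$, and let $\tau$ be the first time in $[0,1]$ at which $\varphi(K(t))\le y$. If there is no such time, $m_y=0$. If a time $\tau+p$ is counted in $m_y$, then $\psi(K(\tau+p))>\varphi(K(\tau))$. By Lemma~\ref{lem:close}, the closing process with $K=K(\tau)$ and $D=Z(\tau+p)-Z(\tau)$ then returns.

Since $\tau$ is a stopping time, conditionally on the history up to $\tau$ these $D_g$ are independent Poisson variables with mean $p\ell$. By Lemma~\ref{lem:absorb}, the conditional expectation of $m_y$ is at most
\[
\int_0^\infty\Pr[\Gamma_q\ge p\ell r]\,dp=\frac{q}{\ell r},
\]
where $q=|\mu_{K(\tau)}(f)|\le c_f+Z_f(1)$. Taking expectations gives $\E[m_y]\le(c_f+\ell)/(\ell r)$.
\end{proof}

The standard cyclic example, as in \citet{R82}, shows that a budget of order $1/r$ is necessary if both sides are to be nearly truthful.

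\begin{proposition}\label{prop:cycle}
Suppose that on every input a mechanism adds at most $\varepsilon$ seats to each firm in expectation. For each $r\ge1$, there is an instance with unit capacities, whose application graph is a cycle with $r+1$ firms, at which the gains of one firm and one worker sum to at least $1-\varepsilon r$.
\end{proposition}

\begin{proof}
With indices modulo $r+1$, let worker $w_i$ list $f_i\succ f_{i+1}$, and let firm $f_i$ list $w_{i-1}\succ w_i$. Let $f_0$ and $w_r$ each value only obtaining their first choice. Let $\pi$ be the probability that they are matched to each other under truthful reports.

Suppose that $w_r$ lists only $f_r$. For any added seats, \WPDA{} gives all workers their first choices. By Proposition~\ref{prop:classical}, $w_r$ is then matched to $f_r$ in every stable matching. Her gain is thus at least $\pi$.

Suppose instead that $f_0$ lists only $w_r$. With probability at least $1-\varepsilon r$, no rival receives an extra seat. Stability then places $w_0$ at $f_1$, hence $w_1$ at $f_2$, and so on until $w_r$ is at $f_0$. The gain of $f_0$ is thus at least $1-\varepsilon r-\pi$.
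\end{proof}

\subsection{Random Markets with Long Lists}

Long random lists create many short cycles, but a rejection chain is unlikely to follow one. Call a distribution over lists \emph{$\delta$-diffuse}, for $0<\delta\le1$, if the following holds: conditionally on the list starting with any given nonempty sequence, each firm outside that sequence appears on the list with probability at most $\delta$. Different workers may have different distributions, and the number of workers is arbitrary.

\begin{theorem}\label{thm:random}
Fix arbitrary preferences and capacities for the firms, and let the workers draw their lists independently from $\delta$-diffuse distributions. Under the Poisson lottery with parameter $\ell$, every firm $f$ has expected gain at most
\[
7\sqrt{\delta\,(c_f+\ell)/\ell}
\]
for every valuation, even if it sees all the lists before it reports.
\end{theorem}

The main step is a bound on the probability of a return.

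\begin{lemma}\label{lem:return}
In the setting of Theorem~\ref{thm:random}, fix $K$ and condition on the run of \WPDA{} at $K$, in which $f$ makes $q$ hires. Let the $D_g$ be Poisson variables with mean $x>0$, independent of each other and of the lists. Then the closing process returns with probability at most $12\delta q/x$.
\end{lemma}

\begin{proof}
Let $\theta=\delta q/x$. We may assume $0<\theta\le1/12$. Reveal each list one entry at a time as proposals are made. When a worker begins a move, all that is known about her list is a nonempty initial segment, which ends with the firm that released her. Independence and diffuseness give the following property.
\begin{itemize}
\item[$(*)$] Conditionally on $D$ and on the history before a move, any given firm receives a proposal during that move with probability at most $\delta$.
\end{itemize}

Let $J=q+\lceil1/\delta\rceil$. Let $X$ be the number of evictions in the first $J$ moves, and let $H$ now denote the set of rivals that make these evictions. An eviction is either the first at its firm, or results from a move that ends at a firm that has already evicted. By $(*)$,
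\[
\E X\le(1+\delta J)\,\E|H|\le(3+\delta q)\,\E|H| .
\]
Every move either starts one of the $q$ chains or follows an eviction, and only a move of the second kind can cause a return. By $(*)$, the probability of a return within $J$ moves is at most $\delta\,\E X$. If there are more than $J$ moves, then $X>1/\delta$, which also has probability at most $\delta\,\E X$. Hence
\begin{equation}\label{eq:return}
\Pr[\text{return}]\le2\delta(3+\delta q)\,\E|H| .
\end{equation}

\emph{Case 1: $\delta q\le1$.} Lemma~\ref{lem:absorb}, applied to each realization of the lists, gives $\E|H|\le q/x$. So \eqref{eq:return} is at most $8\theta$.

\emph{Case 2: $\delta q>1$.} Here $J\le2q$, so $\delta J\le2\theta x\le x/6$. Let $a_g$ count the moves among the first $J$ that end at $g$. A firm in $H$ has $a_g\ge D_g+1$, and therefore
\[
|H|\le\sum_{g:\,a_g\ge1}2^{\,a_g-1-D_g}.
\]
For $j\le J$, let $A_{jg}$ be the event that move $j$ is the first move to end at $g$. The process does not consult $D_g$ until a move ends at $g$, so $A_{jg}$ is independent of $D_g$. Applying $(*)$ to each later move gives $\E[2^{a_g-1}\mid A_{jg},D]\le(1+\delta)^J$. Also $\E[2^{-D_g}]=e^{-x/2}$ and $\sum_{j,g}\Pr[A_{jg}]\le J$. Thus
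\[
\E|H|\le J\,e^{\delta J-x/2}\le2q\,e^{-x/3}.
\]
Since $x^2e^{-x/3}\le36e^{-2}<5$, the bound \eqref{eq:return} is at most $16\theta^2x^2e^{-x/3}\le80\theta^2\le12\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take the expectation in \eqref{eq:G} over the lists as well, and fix $p\in(0,1)$. Since $\psi$ and $\varphi$ take values in $[0,1]$,
\[
G\le p+\int_0^{1-p}\E\bigl[\psi(K(s+p))-\varphi(K(s))\bigr]\,ds .
\]
By Lemma~\ref{lem:close}, the integrand is at most the probability of a return with $K=K(s)$ and $D=Z(s+p)-Z(s)$. We apply Lemma~\ref{lem:return} with $x=p\ell$ and use $\E q\le c_f+\ell$ to obtain
\[
G\le p+\frac{12\delta(c_f+\ell)}{p\ell}.
\]
Choose $p=\sqrt{12\delta(c_f+\ell)/\ell}$ and note that $2\sqrt{12}<7$. If this value of $p$ is at least $1$, the theorem is trivial.
\end{proof}

\begin{corollary}\label{cor:random}
Fix arbitrary preferences for $n$ firms with capacities at most $c$. Let each worker independently draw $L\le n/2$ firms without replacement, with probabilities proportional to her own fixed weights in $[1,\rho]$. Under the Poisson lottery that adds $B$ seats in total in expectation, every firm has expected gain at most
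\[
7\sqrt{\rho L\left(\frac2n+\frac cB\right)} .
\]
\end{corollary}

\begin{proof}
Each draw selects a given firm with probability at most $2\rho/n$, so the lists are $\delta$-diffuse with $\delta=\min\{1,2\rho L/n\}$. Apply Theorem~\ref{thm:random} with $\ell=2B/n$.
\end{proof}

Suppose that every capacity equals $c$ and $\rho$ is bounded. Taking $B=c\sqrt{Ln}$ increases the number of seats by a fraction $\sqrt{L/n}$ in expectation and limits the gain to $O((L/n)^{1/4})$. Both quantities vanish when $L=o(n)$, uniformly in $c$ and in the number of workers.

\begin{remark}\label{rem:linear}
Let the lists be uniformly random of length $\lceil\alpha n\rceil$ for a constant $\alpha\in(0,1]$, and let capacities be $1$. Let two firms accept only two particular workers, ranked as in Proposition~\ref{prop:cycle} with $r=1$, and let no other firm accept these workers. With probability $\alpha^4/4-o(1)$, both workers list both firms in the order used in that proposition, and its proof applies to these four agents. So if a mechanism is strategyproof for workers and adds at most $\varepsilon<1$ seats to each firm in expectation on every input, some firm has expected gain at least $(1-\varepsilon)\alpha^4/4-o(1)$.
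\end{remark}

\section{Concluding Remarks}

We studied capacity modification as a defense against manipulation by firms. When the overlap is at most $h$ and each firm may receive $\ell$ extra seats, the optimal worst-case gain is exactly $1/(\lfloor\ell/h\rfloor+1)$. Flexibility, randomization and a limit on overlap are all needed, since the worst-case gain returns to $1$ when any one of them is removed. In markets without short cycles and in markets with diffuse random lists, a small fraction of extra seats suffices. All three upper bounds come from comparing manipulation at one capacity vector with truthful reporting at a slightly smaller one.

\paragraph{Future Work.} We do not know the optimal rates in Section~\ref{sec:few}. A mechanism that reads the reports before placing seats might improve on the $1/(\ell r)$ decay of Theorem~\ref{thm:cycles}, and the square root in Theorem~\ref{thm:random} may be unnecessary. It is also open whether these two theorems hold when no firm may receive more than one extra seat and capacities are bounded. Finally, Lemma~\ref{lem:count} assumes that each rival ranks workers individually. It would be useful to extend the trade-off to rivals with more general choice rules and to joint manipulations by several firms.

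\end{document}
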